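# Nearly Minimax Optimal Discounted Regret for Navigation MDPs: From $\sqrt S$ to $S^{1/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $\sqrt{ST}$ regret of discounted tabular MDPs can be improved when the agent is free to stay where it is. The lower bound of He, Zhou and Gu (2021) pushes the agent around a ring of $S$ two-state MDPs. We instead place two states at each of the $S$ sites of an undirected graph and let the agent choose its moves. For a fixed discount factor $\gamma\ge1/2$ and graphs of bounded discounted volume, which include gridworlds, we give algorithms with expected regret $\tilde O(S^{1/8}\sqrt T+S)$ and $\tilde O(T^{2/3})$ over $T$ steps. We then construct such graphs on which every algorithm has expected regret $\tilde\Omega(\min\{S^{1/8}\sqrt T,\,T^{2/3}\})$. Thus the exponent of $S$ can be reduced from $1/2$ to $1/8$ and no further, and $T^{2/3}$ is the best rate that does not depend on $S$.

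## 1 Introduction

An agent that learns a discounted Markov decision process (MDP) online follows a single trajectory without restarts. At each step, its regret compares the optimal value of the current state with the value of its own future behavior. He et al. (2021) proved that the minimax regret with $S$ states and $A$ actions is $\tilde\Theta(\sqrt{SAT}/(1-\gamma)^{1.5})$ for large $T$. Later work improved the burn-in time and the dependence on variance (Ji and Li, 2023; Zamir et al., 2026), and all these bounds retain the factor $\sqrt S$.

That factor deserves a second look. The regret is charged only at states the agent occupies, and discounting makes distant states nearly irrelevant. The hard instance of He et al. (2021) obtains $\sqrt S$ by force: its $S$ components form a one-way ring, and every policy is carried through all of them. In navigation problems such as gridworlds, the agent can stop or turn back. One might then hope for $\sqrt T$ regret with a constant determined by the agent's surroundings alone.

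We show that this hope fails, although most of the dependence on $S$ does disappear. We consider *navigation MDPs*, in which the agent walks on a known undirected graph and collects random rewards with unknown site-dependent means. The size of the surroundings is measured by the *discounted volume* $B=\max_x\sum_y\gamma^{d(x,y)}$, where $d$ is the graph distance. Our contributions are the following.

- We give an algorithm whose regret has leading term $\tilde O(B^{3/8}S^{1/8}\sqrt T/(1-\gamma))$. One of its subroutines, run alone, has regret $\tilde O(B^{1/3}T^{2/3}/(1-\gamma)^{4/3})$ regardless of $S$.
- For each fixed $\gamma\ge 1/2$, we construct graphs of bounded degree and bounded discounted volume on which every algorithm has regret $\tilde\Omega(\min\{S^{1/8}\sqrt T,T^{2/3}\})$. The proof is a lower bound for local search with noisy evaluations.
- Together, these results determine the exponents of $S$ and $T$. For graphs of polylogarithmic diameter, the bounds match for all $T$.

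Table 1 compares the results.

| | Result | MDPs | Regret |
|---|---|---|---|
| Upper bounds | Liu and Su (2020); He et al. (2021); Ji and Li (2023); Zamir et al. (2026) | tabular | $\tilde O(\sqrt{ST})$ for large $T$ |
| | **Theorem 4.1** | navigation | $\tilde O(S^{1/8}\sqrt T+S)$ and $\tilde O(T^{2/3})$ |
| Lower bounds | He et al. (2021) | one-way ring | $\tilde\Omega(\sqrt{ST})$ |
| | **Theorem 4.3** | navigation | $\tilde\Omega(\min\{S^{1/8}\sqrt T,T^{2/3}\})$ |

*Table 1: Dependence on $S$ and $T$, suppressing $A$, $B$ and $\gamma$.*

**Notation.** We write $H=1/(1-\gamma)$ and $a^+=\max\{a,0\}$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

## 2 Related Work

**Regret for discounted MDPs.** Liu and Su (2020) introduced a discounted regret based on realized rewards. He et al. (2021) related it to the definition used here, and Lemma 3.2 below is that relation for navigation MDPs. With a generative model, discounting makes the cost of planning independent of $S$ (Kearns et al., 2002). Our results quantify the corresponding effect for online regret.

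**Bandits on graphs.** When the comparator is the best long-run average reward, the minimax regret for our model has order $\sqrt{ST}$ for large $T$, up to logarithms (Zhang et al., 2023; see also Ortner, 2010). Unimodal bandits (Yu and Mannor, 2011; Combes and Proutière, 2014) explore around an empirical leader, as we do, but assume a unique local maximum. Bowling and Zinkevich (2012) study regret against neighboring actions in adversarial online learning. Benadè et al. (2026) use local search to compete with a multiplicative approximation of the global optimum.

**Query complexity of local search.** This is the closest work in technique. Sampling random vertices and climbing from the best one is due to Aldous (1983). It takes $O(\sqrt S)$ exact evaluations on bounded-degree graphs, which is nearly optimal on expanders (Brânzei et al., 2024). Brânzei et al. (2026) treat limited adaptivity. Lower bounds in this area hide an increasing path (Aldous, 1983; Aaronson, 2006), sometimes with a coordinate serving as a clock (Zhang, 2009). We borrow these ideas, together with successive elimination (Even-Dar et al., 2006).

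Noise changes the problem because a large difference is cheaper to detect than a small one. This makes a thin hidden path easy to follow, so we need a different hard instance and an additional algorithmic stage. We are not aware of an earlier result with the exponent $1/8$ for this problem.

## 3 Preliminaries

A discounted MDP has a known reward function $r$ with values in $[0,1]$ and an unknown transition kernel. For a history-dependent and possibly randomized policy $\pi$, let $V^\pi_t(s_t)$ be the conditional expectation of $\sum_{k\ge0}\gamma^kr(s_{t+k},a_{t+k})$ given the history up to $s_t$. With $V^*$ the optimal value function, the regret of He et al. (2021) is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V^*(s_t)-V_t^\pi(s_t)\big].$$
We assume $\gamma\in[1/2,1)$ and $T\ge2$ throughout.

**Definition 3.1.** Let $G$ be a known connected undirected graph on a set $\mathcal X$ of $S$ sites, and let $f:\mathcal X\to[0,1]$ be unknown. The *navigation MDP* has the $2S$ states $(x,b)\in\mathcal X\times\{0,1\}$, and the reward in state $(x,b)$ is $b$. An action chooses a site $y$ equal or adjacent to $x$. The next state is $(y,b')$ with $b'\sim\mathrm{Bernoulli}(f(y))$. The initial site $x_1$ is arbitrary, and its bit is drawn in the same way.

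Let $D$ be the diameter of $G$. For $Y\subseteq\mathcal X$, define
$$\mathrm{vol}(Y)=\sum_{y\in\mathcal X}\gamma^{d(y,Y)},\qquad B=\max_x\mathrm{vol}(\{x\})\in[1,S].$$
Every connected subgraph of the $q$-dimensional grid has $B\le(2H)^q$. The transition graph of the ring of He et al. (2021) has $B\le2H$, so a small discounted volume alone does not improve on $\sqrt S$.

A *walk* is a sequence of sites in which consecutive sites are equal or adjacent. The *gap* of a site $x$ is
$$g(x)=\sup_{\text{walks }y_0=x,\,y_1,\dots}(1-\gamma)\sum_{k\ge0}\gamma^k\big[f(y_k)-f(x)\big]\in[0,1].$$

**Lemma 3.2.** Let $x_t$ be the site occupied at time $t$. Every policy satisfies
$$\Big|\mathbb E[\mathrm{Regret}(T)]-H\,\mathbb E\sum_{t=1}^Tg(x_t)\Big|\le H^2.$$

## 4 Main Results

### 4.1 Algorithm

The algorithm looks for a site with gap about $\epsilon$ and stays there. It uses a fine accuracy $\epsilon$ and a coarse accuracy $\rho$. The parameters are
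$$\epsilon=\frac{B^{3/8}S^{1/8}}{\sqrt T},\quad n=\big\lceil\sqrt{S/B}\big\rceil,\quad \rho=\sqrt n\,\epsilon,\quad \iota=4\log(2ST),\quad R=H\iota.$$

To *sample* a site means to stay there for one step and record the new bit. Bits seen while travelling are discarded, and all travel follows shortest paths. Each site $y$ has an interval $[\underline f(y),\bar f(y)]$ of width $w(y)$, initially $[0,1]$. After the $j$-th sample of $y$, it is intersected with the interval of radius $\sqrt{2\log T/j}$ around the empirical mean. If an intersection is ever empty, the algorithm stays put forever.

The *level* is $\ell=\max_y\underline f(y)$. The *leader* is the site whose sample last raised $\ell$, and is initially $x_1$. A site $y$ is *$\eta$-settled* if
$$w(y)\le\max\{\eta,\ \ell-\bar f(y)\}.$$
Thus a settled site is either accurately measured or clearly below the level.

> **Algorithm 1: Sample–Climb–Flood**
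>
> $\mathrm{Scan}(x,\eta,Y)$, called at $x$: For rounds $i=1,\dots,\lceil\log_2(1/\eta)\rceil$ and each $y\in Y$, put $\eta_y=2^{-i}\gamma^{-d(x,y)}$. If $y$ is not $\eta_y$-settled, travel to $y$, sample it until it is $(\eta_y/2)$-settled, and return to $x$. There are no rounds if $\eta\ge1$.
>
> $\mathrm{Climb}(Y,u)$: While $\ell<u$, travel to the leader $x$, set $\lambda\leftarrow\ell$, and run $\mathrm{Scan}(x,\epsilon,Y)$. If $\ell\le\lambda+\epsilon$ after a scan, *park*: stay at $x$ forever.
>
> $\mathrm{Flood}(x)$, called at $x$: Add $x$ to $Z$ and run $\mathrm{Scan}(x,\rho,\mathcal X)$. While some $y\notin Z$ has $d(x,y)\le R$ and $\underline f(y)>\theta$, travel to $y$, run $\mathrm{Flood}(y)$, and return to $x$.
>
> **Stage 1.** Draw $z_1,\dots,z_n$ independently and uniformly from $\mathcal X$. Visit them in the depth-first order of a spanning tree rooted at $x_1$, running $\mathrm{Scan}(z_i,i\rho/n,\mathcal X)$ at $z_i$. Then set $\theta\leftarrow\ell+\rho$.
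>
> **Stage 2.** Run $\mathrm{Climb}(\mathcal X,\theta+8\iota\rho)$.
>
> **Stage 3.** Set $Z\leftarrow\emptyset$, travel to the leader $x$, and run $\mathrm{Flood}(x)$.
>
> **Stage 4.** Run $\mathrm{Climb}(Z,\infty)$.

To see where the exponent comes from, take $B$ and $\gamma$ constant and ignore logarithms. A scan at accuracy $\eta$ costs $1/\eta$ in regret, so Stage 1 costs $\sqrt S/\rho$. Afterwards only about $\sqrt S$ sites lie above $\theta$, so Stage 3 costs the same. Each climb gains height at most about $\rho$ and costs $\rho/\epsilon^2$. With $\rho\approx S^{1/4}\epsilon$, every stage costs $S^{1/4}/\epsilon$. Balancing this against the parking cost $\epsilon T$ gives $S^{1/8}\sqrt T$.

### 4.2 Regret Analysis

**Theorem 4.1.** Let $\Gamma=B^{3/8}S^{1/8}\sqrt T$. On every navigation MDP, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\iota^4H\Gamma+\iota^4H^2\min\{S,\Gamma\}+H\min\{S,D\sqrt S\}\Big).$$
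Running only $\mathrm{Climb}(\mathcal X,\infty)$, with $\epsilon=(HB/T)^{1/3}$, gives
$$\mathbb E[\mathrm{Regret}(T)]=O\big(H^{4/3}B^{1/3}T^{2/3}\log^2T\big).$$

**Remark 4.2.** The exponent of $S$ improves on all graphs of bounded degree, even when $B$ is unbounded. Suppose the degree is at most $\Delta\ge2$, and let $\kappa=\min\{1,\log(1/\gamma)/\log\Delta\}$. Splitting the sum that defines $B$ at distance $\log_\Delta S$ gives $B\le(2+\log_\Delta S)S^{1-\kappa}$. Hence $\Gamma=\tilde O(S^{1/2-3\kappa/8}\sqrt T)$.

The next theorem shows that neither rate in Theorem 4.1 can be improved by a power of $S$ or $T$.

**Theorem 4.3.** There is an absolute constant $c>0$ such that the following holds for $S\ge2^{32}H$ and $T\ge2^{19}$. There is a graph with at most $S$ sites, degree at most $7$, $B\le24H$ and $D\le33H\log_2S$, on which every algorithm has, for some $f$,
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{cH\min\big\{(S/H)^{1/8}\sqrt T,\ T^{2/3}\big\}}{\log^2\min\{S,T\}}-H^2.$$

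**Remark 4.4.** Fix $\gamma$ and a bound on $B$ of at least $24H$. The minimax regret over graphs with at most $S$ sites is $\tilde\Theta(S^{1/8}\sqrt T)$ for $T\ge S^{7/4}$, and $\tilde\Theta(T^{2/3})$ for $T\le S^{3/4}$. Since $\sqrt S\le S^{1/8}\sqrt T$ when $T\ge S^{3/4}$, over graphs of polylogarithmic diameter it is $\tilde\Theta(\min\{S^{1/8}\sqrt T,T^{2/3}\})$ throughout.

## 5 Proof of the Main Results

We prove the two theorems from a sequence of lemmas, whose proofs are in the appendices.

### 5.1 Proof of Theorem 4.1

Assume $\epsilon\le1$, since otherwise both claims follow from $\mathrm{Regret}(T)\le HT$. Let $\mathcal E_1$ be the event that all intervals contain their true means during the first $T$ steps. Apply Hoeffding's inequality to the first $j$ samples of the $i$-th distinct sampled site, for $i,j\le T$. A union bound gives $\mathbb P(\mathcal E_1^c)\le2/T^2$. All bounds below also cover a run that is cut short at time $T$.

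For $Y\subseteq\mathcal X$ and $\lambda\ge0$, define
$$e^Y_\lambda(x)=\max_{y\in Y}\gamma^{d(x,y)}(f(y)-\lambda)^+,\qquad \psi(a)=(1-\gamma)\sum_{k\ge0}\min\{\gamma^k,a\}.$$
For $a<1$, splitting the sum at $k=\lceil H\log(1/a)\rceil$ gives $\psi(a)\le a(2+\log(1/a))$. Since also $\psi\le1$,
$$\psi(a)\le\iota a\qquad\text{for all }a\ge1/(ST).\tag{1}$$
Call $Y$ *closed at $\lambda$* if
$$g(x)\le\lambda-f(x)+\psi\big(e_\lambda^Y(x)\big)\qquad\text{for all }x\in Y.\tag{2}$$
The whole set $\mathcal X$ is closed at every $\lambda\ge0$. Indeed, a walk from $x$ has $d(x,y_k)\le k$, so $\gamma^k(f(y_k)-\lambda)\le\min\{\gamma^k,e^{\mathcal X}_\lambda(x)\}$.

Every scan in the algorithm has accuracy at least $\epsilon/\sqrt n\ge1/(ST)$. Let $p(y)$ be the maximum of $\gamma^{d(x,y)}/\eta$ over all calls $\mathrm{Scan}(x,\eta,\cdot)$, and put $\Sigma=\sum_yp(y)$. The first lemma bounds the cost of all scans by $\Sigma$.

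**Lemma 5.1.** On $\mathcal E_1$, the following hold.

(a) After $\mathrm{Scan}(x,\eta,Y)$ and at all later times, each $y\in Y$ is $\eta\gamma^{-d(x,y)}$-settled, and $e^Y_\ell(x)\le\eta$.

(b) A scan samples only sites within distance $R$ of its center. Over the whole run, at most $\min\{S,4\Sigma\}$ sites are sampled, and each is the destination of at most $\iota$ round trips within scans.

(c) If the set $Y$ of every scan is closed at each level reached during that scan, the gaps of all sampling steps sum to at most $768\iota^2\Sigma$.

The second lemma shows that little of the graph lies above $\theta$.

**Lemma 5.2.** There is an event $\mathcal E_2$ with $\mathbb P(\mathcal E_2^c)\le1/T$ such that, on $\mathcal E_1\cap\mathcal E_2$, Stage 1 ends with $\mathrm{vol}(\{f>\theta\})\le\iota^2S/n$.

The third lemma shows that the last climb can ignore everything outside $Z$.

**Lemma 5.3.** On $\mathcal E_1$, suppose Stage 3 ends at level $\ell_3$. Then the leader belongs to $Z$, we have $f\le\ell_3+\rho$ on $Z$, and $Z$ is closed at every $\lambda\ge\ell_3$.

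We work on $\mathcal E_1\cap\mathcal E_2$ and write
$$\sum_{t=1}^Tg(x_t)\le1+I_1+I_2+I_3,$$
where $I_1$, $I_2$ and $I_3$ collect the sampling, travelling and parked steps.

Each scan of a climb either raises $\ell$ by more than $\epsilon$ or leads to parking. Stage 2 therefore makes at most $(8\iota+1)\rho/\epsilon+1\le10\iota\sqrt n$ scans. Stage 4 samples only sites of $Z$, so by Lemma 5.3 its leader stays in $Z$ and its level stays at most $\ell_3+\rho$. It makes at most $2\sqrt n$ scans. The centers of the scans in Stage 3 all lie in $\{f>\theta\}$. Hence Lemma 5.2 gives
$$\Sigma\le\sum_{i=1}^n\frac{nB}{i\rho}+\frac{\iota^2S}{n\rho}+\frac{12\iota\sqrt n\,B}{\epsilon}=O\Big(\frac{\iota^2\sqrt n\,B}{\epsilon}\Big)=O(\iota^2\Gamma).$$
Here we used $S/n\le nB$ and $\sqrt n\,B\le\sqrt2\,B^{3/4}S^{1/4}=\sqrt2\,\epsilon\Gamma$. Lemmas 5.1(c) and 5.3 now give $I_1=O(\iota^4\Gamma)$.

Since $g\le1$, the term $I_2$ is at most the distance travelled. This distance has four parts.

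- Round trips within scans take at most $2R\iota\min\{S,4\Sigma\}$ steps.
- The recursion in Stage 3 takes at most $2R|Z|$ steps. Every site of $Z$ has been sampled, so $|Z|\le\min\{S,4\Sigma\}$.
- The tour in Stage 1 takes at most $\min\{2S,nD\}$ steps. The first move in Stage 2 and the first move in Stage 4 take at most $D$ steps each.
- Every other move to the leader follows a scan of a climb that sampled this leader, so it takes at most $R$ steps. There are at most $12\iota\sqrt n=O(\iota\min\{S,\Gamma\})$ such moves.

Thus $I_2=O(\iota^4H\min\{S,\Gamma\}+\min\{S,D\sqrt S\})$.

If the algorithm parks at $x$, then $f(x)\ge\lambda\ge\ell-\epsilon$, and $e^Y_\ell(x)\le\epsilon$ by Lemma 5.1(a). By (1) and (2), $g(x)\le2\iota\epsilon$. Hence $I_3\le2\iota\epsilon T=2\iota\Gamma$.

The complement of $\mathcal E_1\cap\mathcal E_2$ adds $O(1)$ to the expected sum of gaps. Lemma 3.2 gives the first claim.

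For the second claim, all scans have accuracy $\epsilon\ge1/T$, so (1) and Lemma 5.1 hold with $\iota=4\log(2T)$ and $R=H\iota$. There are at most $2/\epsilon$ scans, and so $\Sigma\le2B/\epsilon^2$. The climb starts at the leader $x_1$, and every later move to a leader has length at most $R$. The same accounting gives
$$\mathbb E\sum_{t=1}^Tg(x_t)=O\big(\iota^2HB/\epsilon^2+\iota\epsilon T\big)=O\big(\iota^2(HB)^{1/3}T^{2/3}\big).$$
The additive $H^2$ in Lemma 3.2 is absorbed because $\epsilon\le1$ implies $T\ge H$. ∎

### 5.2 Proof of Theorem 4.3

We first pass to a query problem with no travel constraint. Let $G_0$ be a graph with vertex means $f_0$. At each time $t$, a strategy queries any vertex $q_t$ and observes a fresh $\mathrm{Bernoulli}(f_0(q_t))$ bit. It pays $g_0(q_t)$, where
$$g_0(v)=\max_{u:\,d(u,v)\le1}f_0(u)-f_0(v).$$

**Lemma 5.4.** Let $G_0$ be connected, with $S_0\ge2$ vertices, degree at most $7$ and diameter $D_0$. There is a graph $G$ with at most $11HS_0$ sites, degree at most $7$, $B\le24H$ and $D\le3H(D_0+1)$, together with a map $f_0\mapsto f$, with the following property. Each algorithm on $G$ yields a query strategy on $G_0$ such that, for every $f_0$,
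$$\mathbb E\sum_{t=1}^Tg(x_t)\ge10^{-6}\,\mathbb E\sum_{t=1}^Tg_0(q_t).$$

Let $m$ be the largest integer for which $K=2^m$ satisfies
$$22HmK^4\le S\qquad\text{and}\qquad2K^3\le T.\tag{3}$$
The assumptions of the theorem give $m\ge6$. In this subsection, put
$$N=\Big\lfloor\frac{T}{2K^3}\Big\rfloor,\qquad\epsilon=\frac1{100Km^{3/2}\sqrt N}.$$

The hard function is a hidden staircase of $K$ *rooms* raised above a steep background. Each room is a gently sloping binary tree with $K$ leaves, one of which leads to the next room. The learner can measure the slope inside a room, test the $K$ exits coarsely, or search for a later room among $K^2$ candidates. The parameters make all three routes to the top equally expensive.

**The graph.** The vertices of $G_0$ are the pairs $(i,z)$ with layer $0\le i\le Km$ and label $z\in\{0,1\}^{3m}$. Thus $S_0\le2mK^4\le K^5$. There are two kinds of edges, and duplicates are merged.

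- *Shift edges* join $(i,z_1\cdots z_{3m})$ to $(i+1,z_2\cdots z_{3m}b)$ for $b\in\{0,1\}$.
- Number the vertices $1,\dots,S_0$, with $o=(0,0^{3m})$ first. *Tree edges* join each vertex $a\ge2$ to its parent $\lfloor a/2\rfloor$.

The depth of vertex $a$ is $\mathrm{dep}(a)=\lfloor\log_2a\rfloor\le5m$. The degree is at most $7$, and $D_0\le10m$. By (3), the graph $G$ of Lemma 5.4 has the properties required by the theorem.

**The function.** For a binary string $u$, let $v(u)$ be the vertex reached from $o$ by following the shift edges with the bits of $u$. Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $\{0,1\}^m$. The rooms are $\mathcal R_0=\{o\}$ and
$$\mathcal R_j=\{v(\omega_1\cdots\omega_{j-1}u):1\le|u|\le m\},\qquad1\le j\le K.$$
Room $j$ lies in layers $(j-1)m+1,\dots,jm$, and distinct strings $u$ give distinct vertices. Let $\mathrm{dist}$ denote distance in the binary tree of strings. Define
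$$f_0\big(v(\omega_1\cdots\omega_{j-1}u)\big)=\tfrac12+\epsilon\big[(j+1)m-\mathrm{dist}(u,\omega_j)\big],\qquad0\le|u|\le m.$$
For empty $u$ and $j\ge2$, this agrees with the value at the exit $v(\omega_1\cdots\omega_{j-1})$ of room $j-1$. Every vertex outside the rooms receives the *background* value $\frac12-\epsilon K\,\mathrm{dep}(v)$.

All values lie in $[1/4,3/4]$, and all room values are at least $1/2$. A background vertex is at least $\epsilon K$ below its parent. A room vertex other than the summit $v(\omega_1\cdots\omega_K)$ is $\epsilon$ below the next vertex on its way through the rooms to the summit. Therefore
$$g_0\ge\epsilon K\ \text{ on the background},\qquad g_0\ge\epsilon\ \text{ on }\mathcal R_0\cup\dots\cup\mathcal R_{K-1}.\tag{4}$$

The layer of a vertex determines the only room $i$ that can contain it. Membership in that room prescribes $\omega_{i-1}$ when $i\ge2$, and also $\omega_{i-2}$ when $i\ge3$, because these words appear in full in the label. Consequently, for every fixed vertex $v$,
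$$\mathbb P\big(v\in\mathcal R_{j+1}\mid\omega_{<j}\big)\le\frac1K,\qquad\mathbb P\Big(v\in\bigcup_{i\ge j+2}\mathcal R_i\;\Big|\;\omega_{<j}\Big)\le\frac1{K^2}.\tag{5}$$

**The phases.** Fix a query strategy. For the analysis, divide its queries into consecutive phases $j=1,\dots,K-1$. A query in phase $j$ is *inner* if it lies in $\mathcal R_0\cup\dots\cup\mathcal R_j$, and *outer* otherwise. An outer query is *near* if it lies in $\mathcal R_{j+1}$, and *far* if it lies in a later room.

A phase ends as soon as it contains $K^2N$ inner queries, $KN/16$ outer queries, or $N$ near queries. All phases are therefore complete by time $2K^3N\le T$.

Let $\tau$ be the time of the $N$-th far query over all phases, with $\tau=\infty$ if there is none. Let $\xi_j$ and $\zeta_j$ count the near and far queries of phase $j$ made at times up to $\tau$. The next lemma shows that the strategy finds later rooms little more often than it would by guessing.

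**Lemma 5.5.** With expectations taken over $\omega$ and the interaction, each $j\le K-1$ satisfies
$$\mathbb E\xi_j\le\frac N8+\frac N{K^2},\qquad\mathbb E\zeta_j\le\frac N{8K}+\frac N{K^2}.$$

Since $K\ge64$, Markov's inequality gives
$$\mathbb P(\tau<\infty)\le\frac1N\sum_j\mathbb E\zeta_j\le\frac17,\qquad\mathbb P(\xi_j=N)\le\frac17.$$
With probability at least $5/7$, we thus have $\tau=\infty$ and $\xi_j<N$. In that case, phase $j$ contains either $K^2N$ inner queries or at least $KN/16-2N\ge KN/32$ background queries. By (4), it costs at least $\epsilon K^2N/32$. Summing over phases and using $N\ge T/(4K^3)$, we obtain
$$\mathbb E\sum_{t=1}^Tg_0(q_t)\ge\frac57(K-1)\frac{\epsilon K^2N}{32}\ge\frac{\epsilon K^3N}{50}\ge\frac{\sqrt{KT}}{10^4m^{3/2}}.$$

Some fixed $\omega$ attains this bound. By Lemmas 3.2 and 5.4, the corresponding navigation MDP has
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{H\sqrt{KT}}{10^{10}m^{3/2}}-H^2.$$
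The maximality of $m$ in (3) gives $K=\Omega(\min\{(S/(Hm))^{1/4},T^{1/3}\})$. Since $m\le\log_2\min\{S,T\}$, the theorem follows. ∎

## 6 Conclusions and Future Work

For navigation MDPs with a fixed discount factor and bounded discounted volume, the factor $\sqrt S$ in the discounted regret can be replaced by $S^{1/8}$ and by no smaller power. Removing $S$ entirely raises the optimal rate to $T^{2/3}$.

Three questions remain open. Our bounds do not match in $B$ and $H$: on the hard graphs, the $\sqrt T$ terms differ by a factor $\sqrt H$. For graphs of large diameter, travel costs leave a gap when $S^{3/4}<T<S^{7/4}$. Finally, particular families such as planar grids may admit a smaller exponent.

## Appendix A: Proof of Lemma 3.2

The expected reward on arrival at a site is its mean, whatever the past. Hence $V^*(x,b)=b-f(x)+H(f(x)+g(x))$. Taking expectations,
$$\mathbb E[\mathrm{Regret}(T)]=H\,\mathbb E\sum_{t=1}^Tg(x_t)+\sum_{k\ge0}\gamma^k\,\mathbb E\sum_{t=1}^T\big[f(x_t)-f(x_{t+k})\big].$$
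The innermost sum telescopes and has absolute value at most $k$. Finally, $\sum_kk\gamma^k\le H^2$. ∎

## Appendix B: Proof of Lemmas in Section 5.1

### B.1 Proof of Lemma 5.1

(a) The quantities $w(y)$ and $\bar f(y)$ never increase, and $\ell$ never decreases. A settled site therefore remains settled. If $y$ is $a$-settled, then either $w(y)\le a$ or $\bar f(y)\le\ell$, and in both cases $f(y)\le\ell+a$.

After round $i$ of a scan, each $y\in Y$ is $2^{-i}\gamma^{-d(x,y)}$-settled, so
$$e^Y_\ell(x)\le2^{-i}.\tag{6}$$
Both statements hold trivially for $i=0$. The last round has $2^{-i}\le\eta$, which proves (a).

(b) Every round has $2^{-i}>\eta/2\ge1/(2ST)$. A trip to $y$ requires $\eta_y<w(y)\le1$, so $d(x,y)\le H\log(2ST)\le R$. After the trip, $y$ is $(\eta_y/2)$-settled. Successive trips to $y$ thus have values $\eta_y$ that at least halve, and there are at most $1+\log_2(2ST)\le\iota$ of them.

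Just before any sample of $y$, the site is not $(\eta_y/2)$-settled. Hence
$$w(y)>\frac{\eta_y}2>\frac{\eta\gamma^{-d(x,y)}}4\ge\frac1{4p(y)},\qquad w(y)>\ell-\bar f(y).\tag{7}$$
In particular $p(y)>1/4$, so at most $4\Sigma$ sites are sampled.

(c) Consider a sample of $y$ in round $i$. The triangle inequality, (6) for round $i-1$, and (7) give
$$e_\ell^Y(y)\le\gamma^{-d(x,y)}e^Y_\ell(x)\le2\eta_y<4w(y).$$
Also $\ell-f(y)\le\ell-\bar f(y)+w(y)<2w(y)$. By (1) and (2),
$$g(y)\le2w(y)+\psi(4w(y))\le6\iota\,w(y).$$

Before the $j$-th sample of $y$, we have $w(y)\le4\sqrt{\iota/j}$. If $y$ is sampled $J$ times, its samples therefore contribute at most $48\iota^{3/2}\sqrt J$. Applying (7) to the last sample gives $\sqrt J\le16\sqrt\iota\,p(y)$. The contribution of $y$ is at most $768\iota^2p(y)$, and summing over $y$ proves (c). ∎

### B.2 Proof of Lemma 5.2

For $1\le i\le n$ and $\lambda\ge0$, let $W_{i,\lambda}=\{z:e^{\mathcal X}_\lambda(z)>i\rho/n\}$. Let $\mathcal E_2$ be the event that every $W_{i,\lambda}$ with more than $\iota S/i$ elements contains one of $z_1,\dots,z_i$.

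For fixed $i$, these sets are deterministic and nested in $\lambda$. It suffices to hit the smallest one with more than $\iota S/i$ elements, if there is one, and this fails with probability at most $e^{-\iota}$. Thus $\mathbb P(\mathcal E_2^c)\le ne^{-\iota}\le1/T$.

Let $\lambda=\theta-\rho$ be the level at the end of Stage 1. By Lemma 5.1(a), none of $z_1,\dots,z_i$ lies in $W_{i,\lambda}$. On $\mathcal E_2$, this implies $|W_{i,\lambda}|\le\iota S/i$.

Put $F=\{f>\theta\}$, which we may assume is nonempty. Every site $z$ satisfies $e_\lambda^{\mathcal X}(z)>\rho\gamma^{d(z,F)}$, so $\gamma^{d(z,F)}\ge i/n$ implies $z\in W_{i,\lambda}$. Every $a\in[0,1]$ satisfies $a\le\frac1n\big(1+\sum_{i=1}^n\mathbf 1\{a\ge i/n\}\big)$. Therefore
$$\mathrm{vol}(F)\le\frac1n\Big(S+\sum_{i=1}^n\frac{\iota S}{i}\Big)\le\frac{\iota^2S}{n}.\qquad∎$$

### B.3 Proof of Lemma 5.3

We first show that, at the end of Stage 3,
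$$d(y,Z)\le R\ \text{ and }\ \underline f(y)>\theta\quad\Longrightarrow\quad y\in Z.\tag{8}$$
If $\underline f(y)>\theta$ held at the start of the stage, the loop of any site of $Z$ within distance $R$ cannot end before $y$ is added. Otherwise, $\underline f(y)$ crossed $\theta$ during the scan of some $x\in Z$. Then $d(x,y)\le R$ by Lemma 5.1(b), and the loop following that scan cannot end before $y$ is added.

The final leader is either the first site of $Z$ or was sampled during the stage, so (8) places it in $Z$. By Lemma 5.1(a), every $x\in Z$ has $e^{\mathcal X}_{\ell_3}(x)\le\rho$. In particular, $f(x)\le\ell_3+\rho$.

Let $h$ be the least integer with $\gamma^h\le1/2$. Then $\gamma^h\ge1/4$ and $h\le R$. We claim that
$$y\notin Z\ \text{ and }\ d(y,Z)\le h\quad\Longrightarrow\quad f(y)\le\ell_3-4\iota\rho.\tag{9}$$
Such a site has $\underline f(y)\le\theta$ by (8), and it is $4\rho$-settled. If $w(y)\le4\rho$, then $f(y)\le\theta+4\rho$. Otherwise $\bar f(y)-\underline f(y)\le\ell_3-\bar f(y)$, so $f(y)\le(\ell_3+\theta)/2$. Both cases give (9), because $\ell_3\ge\theta+8\iota\rho$.

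Now fix $\lambda\ge\ell_3$ and a walk $y_0=x\in Z,y_1,\dots$. Let $\sigma$ be the first index with $y_\sigma\in Z$ and $y_{\sigma+1},\dots,y_{\sigma+h}\notin Z$, or $\sigma=\infty$ if there is none. Each $y_k$ with $k\le\sigma$ either lies in $Z$ or is covered by (9). For these $k$,
$$\gamma^k(f(y_k)-\lambda)\le\min\{\gamma^k,e^Z_\lambda(x)\}.$$
If $\sigma<\infty$, apply (9) to the next $h$ sites and $e_\lambda^{\mathcal X}(y_\sigma)\le\rho$ to all later ones. This gives
$$(1-\gamma)\sum_{k\ge1}\gamma^k\big(f(y_{\sigma+k})-\lambda\big)\le-4\iota\rho\,\gamma(1-\gamma^h)+\psi(\rho)\le0,$$
where the last inequality uses $\gamma(1-\gamma^h)\ge1/4$ and (1). Hence every walk from $x$ satisfies $(1-\gamma)\sum_k\gamma^k(f(y_k)-\lambda)\le\psi(e^Z_\lambda(x))$, which is (2). ∎

## Appendix C: Proof of Lemmas in Section 5.2

### C.1 Proof of Lemma 5.4

Let $L$ be the least integer with $\gamma^L\le1/12$. Then $\gamma^L\ge1/24$ and $L\le3H$. Form $G$ by replacing each edge of $G_0$ with a path of $L$ edges, and extend $f_0$ to $f$ by linear interpolation. The bounds on size, degree and diameter are immediate.

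From any site there are at most $12\cdot6^i$ non-backtracking paths of each length in $(iL,(i+1)L]$. Therefore
$$B\le1+12\gamma H\sum_{i\ge0}(6\gamma^L)^i\le1+24\gamma H\le24H.$$

Suppose the algorithm occupies a site $x$ located a fraction $\alpha\in[0,1]$ of the way from $u$ to $v$. The query strategy queries $v$ with probability $\alpha$ and $u$ otherwise, and passes the bit to the algorithm. The bit has mean $f(x)$, so the simulation is exact.

By symmetry, assume $\delta=f_0(v)-f_0(u)\ge0$. Put $\beta=\gamma^{2L}\ge1/576$. Consider the walk from $x$ to $v$, then to a vertex attaining the maximum in $g_0(v)$, where it stays. Consider also the corresponding walk through $u$. Both reach their last site within $2L$ steps. The first never falls below $f(x)$, and the second never falls below $f_0(u)\ge f(x)-\delta$. They give
$$g(x)\ge\beta\big[(1-\alpha)\delta+g_0(v)\big],\qquad g(x)\ge\beta g_0(u)-\delta.$$
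The expected cost of the simulated query is therefore
$$(1-\alpha)g_0(u)+\alpha g_0(v)\le\frac{g(x)+(1-\alpha)\delta+g_0(v)}{\beta}\le\frac{2g(x)}{\beta^2}\le10^6g(x).$$
Summing over time proves the lemma. ∎

### C.2 Proof of Lemma 5.5

Fix $j$. Let $f^{(j)}$ equal $f_0$ on $\mathcal R_0\cup\dots\cup\mathcal R_{j-1}$, equal $\frac12+\epsilon jm$ on $\mathcal R_j$, and take the background value everywhere else. This function depends only on $\omega_{<j}$, and its values lie in $[1/4,3/4]$. Moreover,
$$|f_0-f^{(j)}|\le\begin{cases}\epsilon m&\text{on }\mathcal R_j,\\ 7\epsilon Km&\text{on later rooms},\\ 0&\text{elsewhere.}\end{cases}\tag{10}$$
Write $\mathbb E^{(j)}$ for the experiment in which $\omega$ is drawn as before but the bits have means $f^{(j)}$. Phases and counts are defined by the same rules in both experiments.

*Step 1: the counts under $f^{(j)}$.* The start of phase $j$ is determined by the queries and by $\mathcal R_0,\dots,\mathcal R_j$, hence by the queries and $\omega_{<j}$. From that time on, list the first $KN/16$ queries outside these rooms, or all such queries if there are fewer. Under $f^{(j)}$, this list is independent of $\omega_{\ge j}$ given $\omega_{<j}$. It contains every outer query of phase $j$. By (5),
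$$\mathbb E^{(j)}\xi_j\le\frac N{16},\qquad\mathbb E^{(j)}\zeta_j\le\frac N{16K}.\tag{11}$$

*Step 2: the likelihood ratio.* Fix $\omega$, and let $\sigma$ be the minimum of $\tau$ and the end of phase $j$. This is a bounded stopping time, and the history up to $\sigma$ determines $\xi_j$ and $\zeta_j$.

Up to $\sigma$, a query to a room after $\mathcal R_j$ is either far or a near query of phase $j$. There are at most $2N$ of these. A query to $\mathcal R_j$ is far, a near query of phase $j-1$, or an inner query of phase $j$. There are at most $(K^2+2)N$ of these. With $\delta_t=|f_0(q_t)-f^{(j)}(q_t)|$, inequality (10) gives, on every history,
$$\sum_{t\le\sigma}\delta_t^2\le(K^2+2)N\epsilon^2m^2+98N\epsilon^2K^2m^2\le\frac1{100m}.\tag{12}$$

Let $\Lambda$ be the likelihood ratio of $f_0$ to $f^{(j)}$ for the history up to $\sigma$. All means lie in $[1/4,3/4]$. Under $f_0$, the $t$-th increment of $\log\Lambda$ therefore has conditional mean at most $6\delta_t^2$, and it lies in a predictable interval of length at most $6\delta_t$. The Azuma–Hoeffding inequality for predictable ranges, together with (12), gives
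$$\mathbb P(\Lambda>2\mid\omega)\le\mathbb P\Big(\log\Lambda>\frac6{100m}+0.6\;\Big|\;\omega\Big)\le\exp\Big(-\frac{2(0.6)^2}{36/(100m)}\Big)=e^{-2m}\le\frac1{K^2}.$$

*Step 3: change of measure.* Let $X$ be $\xi_j$ or $\zeta_j$, so that $0\le X\le N$. Then
$$\mathbb EX=\mathbb E^{(j)}\big[X\Lambda\mathbf 1\{\Lambda\le2\}\big]+\mathbb E\big[X\mathbf 1\{\Lambda>2\}\big]\le2\,\mathbb E^{(j)}X+\frac N{K^2}.$$
Substituting (11) proves both bounds. ∎
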